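# The Computational Price of Outliers in Robust Low-Rank Learning, Assuming Hardness of Continuous LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust low-rank learning models an $n\times m$ matrix of natural parameters as $XB+C$, where $X$ has $p$ columns, $B$ has rank at most $r$, and $C$ has at most $J$ nonzero rows. Up to a logarithmic factor, exhaustive search attains the squared-error risk $r(p+m)+Jm$ on every design. We show that polynomial-time estimators cannot, assuming that continuous learning with errors is exponentially hard.

The result covers every one-parameter natural exponential family with parameters in a compact interval containing zero. Let $\rho$ be the minimax risk for a single observation. For each $\delta>0$ and $A\ge2$, there is an exponent $\gamma$ of order $1/(A\log^2A)$ with the following property. If $nm\le p^A$ and $J\ge rnp^{-\gamma}$, then every estimator running in time $p^A$ has worst-case risk at least $(\rho-\delta)nr$ for large $p$. The estimator need not output a low-rank or sparse fit.

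For $r=m$ the constant $\rho$ is sharp, and it is attained by ignoring the design. For $m\le p^{\gamma/2}$, $n\ge p^2$ and the smallest permitted $J$, the bound exceeds the minimax risk by a polynomial factor. We do not determine the optimal $\gamma$.

## 1 Introduction

Multivariate responses are often driven by a few latent factors and observed together with outliers. Given a design $X\in\mathbb R^{n\times p}$, the mean-shift model describes the natural parameters of the responses $Y\in\mathbb R^{n\times m}$ by

$$\eta=XB+C,\qquad \operatorname{rank}(B)\le r,\qquad J(C)\le J,\tag{1}$$

where $J(C)$ counts the nonzero rows of $C$. Hu, Liu, Wei, Mei and Sun [11] study this model under general losses in their RoLL framework. With $q=\operatorname{rank}(X)$, they obtain the prediction rate

$$(q+m)r+(m+\log n)J,\tag{2}$$

and a minimax lower bound that matches it up to a logarithm. The rate is additive, so the cost of an outlier does not depend on the number of covariates.

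Two versions of (2) appear in [11]. Their Theorem 4.3 covers the fixed points of a fast algorithm and requires a regularity condition. Their Corollary A.7, for strongly convex losses and bounded penalties, requires no design condition but covers only global minimizers. One might hope to obtain both advantages through a better penalty, initialization or algorithm. Without outliers this is possible for squared loss, since a singular value decomposition solves reduced-rank regression on every design.

This paper shows that it is impossible with outliers, under a lattice-based hardness assumption. Our main **contributions** are as follows:

(1) Assuming exponential hardness of continuous learning with errors (CLWE), every polynomial-time estimator misses the rate (2) by a polynomial factor on some designs. The exponent depends on the running time. The gap persists at every polynomial sample size $n\ge p^2$, already for one response.

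(2) The lower bound has the exact leading constant when $r=m$. In the hard regime, an efficient estimator gains essentially nothing from the design in the worst case. This holds for Gaussian, logistic and Poisson responses with bounded natural parameters.

(3) The reduction produces data from the correctly specified model, up to vanishing total variation error. The covariates are uncontaminated polynomial features of Gaussian vectors, and the outliers are fixed before the responses are drawn.

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_F$ for the Frobenius norm, and $|I|$ for the length of an interval. For densities, $\|\cdot\|_1$ is the $L^1$ norm with respect to the base measure. Logarithms are natural. Constants, including those hidden by $\lesssim$, may depend on the response family, the parameter interval and the tolerance $\delta$.

## 2 Related Work

**Mean-shift Models.** She and Owen [17] studied penalized mean-shift regression. She and Chen [16] added low rank and proved design-free bounds for global minimizers under squared loss, which [11] extends to other losses. When outlier positions are random, efficient regression is possible without distributional assumptions on the covariates [6]. In (1), the positions may depend on the covariates.

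**Hardness of Robust and Sparse Regression.** Lower bounds are known for algorithms that must return a sparse solution or select the rows to discard [10, 15, 23]. These do not cover arbitrary estimates of $\eta$. For unrestricted estimators in sparse regression, [4, 12] give low-degree evidence of a quadratic gap in sample size.

The closest result for robust regression is due to Adil et al. [2]. They give low-degree evidence of hardness with ill-conditioned, contaminated covariates, at sample sizes up to about $\epsilon^2p^2$, where $\epsilon$ is the outlier fraction. Diakonikolas et al. [8] study computational barriers with clean Gaussian covariates. Our bound applies to all algorithms within a time budget, rests on CLWE, and extends from subquadratic to arbitrary polynomial sample sizes.

**Techniques.** Embedding a hard periodic problem in polynomial features is an idea from hardness proofs for halfspaces, due to Daniely [7], Diakonikolas et al. [9] and Tiegel [21]. Song, Zadik and Bruna [19] connected CLWE to regression with a periodic link. Those reductions may treat the noise as adversarial, whereas (1) prescribes its distribution.

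We close this difference with two further tools. The first combines imaginary-noise deconvolution [20] with rejection sampling from signed kernels [14]. The second hides a small parameter change in the contamination, in the spirit of lower bounds for null estimation [5, 13].

## 3 The Model and the Hardness Assumption

Fix a nondegenerate natural exponential family with densities

$$h_\theta(y)=\exp\{\theta y-\psi(\theta)\}$$

with respect to a measure $\nu$ on $\mathbb R$. Fix a compact interval $I\ni0$ of positive length in the interior of the natural parameter space. The negative log-likelihood is smooth and strongly convex on $I$.

The responses are independent with $Y_{ij}\sim h_{\eta_{ij}}$. For $1\le r\le m$ and $0\le J\le n$, let $\Theta_X(r,J)$ be the set of $\eta\in I^{n\times m}$ of the form (1). An estimator is any randomized algorithm mapping $(X,Y,r,J)$ to a matrix $\hat\eta\in\mathbb R^{n\times m}$. Its risk on $X$ is

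$$\mathcal R(\hat\eta;X)=\sup_{\eta\in\Theta_X(r,J)}\mathbb E\|\hat\eta-\eta\|_F^2 .$$

Algorithms use real arithmetic. Evaluating $\psi$ or an elementary function, and drawing a uniform, Gaussian or $h_\theta$ variable, each take one step.

**Definition 3.1 (CLWE).** A test receives independent pairs $(a,z)\in\mathbb R^N\times[0,1)$ with $a\sim\mathcal N(0,\mathrm{Id}_N)$.

- Under the *null* law, $z$ is uniform and independent of $a$.
- Under the *planted* law, one secret $s$ is drawn uniformly from the sphere of radius $\sqrt{2N/\pi}$, and
$$z=\langle a,s\rangle+e \pmod 1,\qquad e\sim\mathcal N\big(0,N^{-8}/(2\pi)\big).$$

The advantage of a test is the absolute difference between its acceptance probabilities under the two laws.

**Assumption $\mathsf H(\vartheta)$**, for $1/2<\vartheta\le1$. There is $c_0\in(0,1]$ such that every test with running time at most $\exp(c_0N^\vartheta)$ and $\mathrm{poly}(N)$ bits of advice has advantage tending to zero.

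Definition 3.1 is the problem of Bruna et al. [3] with frequency $2\sqrt N$ and noise width $N^{-4}$, after rescaling $a$. They give a polynomial-time quantum reduction to it from worst-case lattice problems with polynomial approximation factors. The best known algorithms for those problems take exponential time. This motivates $\mathsf H(1)$, but our proofs use only the assumption as stated.

## 4 Theoretical Analysis

### 4.1 Two Benchmarks

The first benchmark uses the design and unlimited computation. It is a standard variant of the bounds in [11, 16], included so that the comparison concerns exactly the same parameter class.

**Proposition 4.1.** *For every $X$ of rank $q$, some estimator satisfies*

$$\mathcal R(\hat\eta;X)\lesssim\{r(q+m)+Jm\}\log(2nm).$$

The second benchmark ignores the design. Define the single-observation minimax risk

$$\rho=\inf_{d}\sup_{\theta\in I}\mathbb E_{y\sim h_\theta}\{d(y)-\theta\}^2>0.$$

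Applying a fixed, nearly minimax rule $d$ to each entry of $Y$ takes linear time and has risk at most $(\rho+\delta)nm$. For unit-variance Gaussian responses and $I=[-M,M]$, the van Trees inequality and the rule $d(y)=y$ give

$$(1+\pi^2/M^2)^{-1}\le\rho\le1.\tag{3}$$

### 4.2 The Computational Lower Bound

In the next theorem, $n,m,r,J$ are functions of $p$, and the supremum is over $X\in\mathbb R^{n\times p}$.

**Theorem 4.2.**

*(i) Assume $\mathsf H(1)$ and fix $\delta\in(0,\rho)$. There is $c>0$, depending also on $c_0$, such that the following holds for every $A\ge2$ with $\gamma=c/(A\log^2A)\le1$. If*

$$nm\le p^A\qquad\text{and}\qquad J\ge rnp^{-\gamma},$$

*then every estimator with running time at most $p^A$ satisfies, for all large $p$,*

$$\sup_X\mathcal R(\hat\eta;X)\ge(\rho-\delta)nr.$$

*(ii) Assume $\mathsf H(\vartheta)$ and fix $0<\kappa<2-1/\vartheta$. If $nm\le p^{O(1)}$ and $J\ge rn\exp\{-(\log p)^\kappa\}$, then every polynomial-time estimator satisfies*

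$$\sup_X\mathcal R(\hat\eta;X)\ge(\rho-o(1))nr.$$

To see the size of the gap in (i), take $n\ge p^2$, $m\le p^{\gamma/2}$ and $J=\lceil rnp^{-\gamma}\rceil$. Proposition 4.1 gives risk $O(nrp^{-\gamma/2}\log p)$ on every design. The computational lower bound is larger by a factor of order $p^{\gamma/2}/\log p$.

When $r=m$, the lower bound matches the second benchmark. In particular, the optimal polynomial-time risk in (ii) has leading constant exactly $\rho$.

For Gaussian responses with unrestricted means, letting $M$ grow in (3) shows that $\hat\eta=Y$ is asymptotically minimax among polynomial-time estimators in the setting of (ii) with $r=m$. This holds even when the outlier fraction tends to zero and $n=p^{100}$.

### 4.3 The Price of One Outlier

One could try to preserve additivity in (2) by accepting a worse polynomial in its first term. This also fails.

**Corollary 4.3.** *Assume $\mathsf H(1)$. Consider unit-variance Gaussian responses with unrestricted means and $m=r=1$. Suppose that, for an integer $b\ge1$, an estimator runs in time $(np)^b$ and has risk*

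$$O\big((p^b+Jp^\kappa)\log^b(2n)\big)$$

*for all $n,p,J$ and all designs. Then $\kappa\ge c'/\{b^2\log^2(2b)\}$, where $c'>0$ depends only on $c_0$.*

In the other direction, $\kappa=1$ is attainable by segmented regression [1]. After adding an intercept, $J$ outliers divide the rows into at most $2J+1$ consecutive blocks, on each of which $\eta$ is linear in the covariates. Dynamic programming computes the least-squares fit over all such divisions. This is least squares over at most $(n+1)^{2J}$ subspaces of dimension at most $(2J+1)(p+1)$, so its risk is $O\{(J+1)(p+\log n)\}$.

Thus an outlier costs $O(\log n)$ with unlimited computation. Under $\mathsf H(1)$, it costs a power of $p$ in polynomial time.

**Remark 4.4.** Theorem 4.2 covers the RoLL iteration with any efficiently computable penalty and initialization, polynomially many steps and restarts, and selection among the resulting fits by an information criterion.

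The estimator $\hat\eta=Y$ is itself a RoLL fixed point under squared loss and SCAD penalties, whenever $X$ has no zero row. To see this, choose a rank-one $B_0$ such that $XB_0$ has no zero row. For large $\lambda$, the pair $(\lambda B_0,\,Y-\lambda XB_0)$ has zero loss gradient and is unchanged by both proximal maps. In the setting of Theorem 4.2(ii) with $r=m$, no efficient method asymptotically improves on the worst-case risk of this trivial fixed point.

## 5 Reduction from Continuous LWE

Let $X_{N,D}$ be the random design whose $i$-th row lists all monomials of degree at most $D$ in $a_i\sim\mathcal N(0,\mathrm{Id}_N)$. The $a_i$ are independent, and zero columns are appended to reach $p$ columns. Theorem 4.2 follows from an unconditional reduction.

**Theorem 5.1.** *Fix $\delta\in(0,\rho)$. There are $c_1,c_2>0$ such that the following holds for all large $N$. Suppose that*

$$\sqrt N\log N\le D\le N,\qquad p\ge\binom{N+D}{D},\qquad nm\le e^N,$$

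*and that $J\ge rn\varepsilon$, where $\varepsilon=\exp(-c_1D^2/N)$. If an estimator with running time $\tau$ satisfies*

$$\mathbb E\,\mathcal R(\hat\eta;X_{N,D})\le(\rho-\delta)nr,\tag{4}$$

*then some CLWE test has advantage at least $c_2$ and running time $\tau+n(p+m)N^{O(1)}$.*

The reduction uses a periodic function $f$ whose values imitate a least favorable prior on $I$. With $t=\langle a,s\rangle$, the value $f(t)$ is close to a degree-$D$ polynomial $T(t)$ unless $|t|$ is unusually large. The exceptional rows become outliers.

Two discrepancies remain. We observe $t+e$ modulo one, and $f(t)$ is not exactly $T(t)$. Neither can be ignored, because $n$ may be exponential in $N$. A sampler $\mathsf K$ (Lemma A.2) removes the first. Adding a few responses from a fixed mixture $\bar h$ (Lemma A.3) removes the second.

**Algorithm 1** (CLWE test built from an estimator)

**Input:** samples $(a_i,z_i)$, $i\in[n]$.

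1. Form $X=X_{N,D}$ from $a_1,\dots,a_n$.
2. Draw $j_0$ uniformly from $[r]$ and set $z_{ij_0}=z_i$. For every other $j\in[r]$, draw a fresh secret $s_j$ and generate $z_{ij}$ from the planted law, using the same $a_i$.
3. Generate the responses independently. For $j\le r$, draw $Y_{ij}$ from $(1-\varepsilon^2)\mathsf K(z_{ij})+\varepsilon^2\bar h$. For $j>r$, draw $Y_{ij}$ from $h_0$.
4. Run the estimator for at most $\tau$ steps and clip its entries to $I$. Use the zero matrix if it returns nothing.
5. Compute $S=n^{-1}\sum_i\{\hat\eta_{ij_0}-f(z_i)\}^2$.

**Return:** "null" with probability $S/|I|^2$, and "planted" otherwise.

## 6 Conclusion

The additive rate of robust low-rank learning is statistically attainable on every design. Assuming exponential hardness of CLWE, no polynomial-time estimator attains it on every design, even within a subpolynomial factor. Efficient guarantees such as that of [11] therefore need some restriction on the problem. In the hard regime with $r=m$, the best efficient estimator has essentially the risk of one that ignores the covariates.

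## A Technical Details

### A.1 Definitions and Notations

In this appendix, $c$ denotes a positive constant that may change between occurrences, and $N$ is sufficiently large.

The Laplace transform $\int e^{wy}\,d\nu(y)$ is holomorphic on a vertical strip containing $I$ and is positive on $I$. Hence $\psi$ extends holomorphically, with bounded derivative, to a small convex complex neighborhood $U$ of $I$. After shrinking $U$, the map $w\mapsto h_w$ is bounded, holomorphic and Lipschitz from $U$ into $L^1(\nu)$. Uniformly over $w\in U$ and $u\ge0$,

$$\int h_w\,d\nu=1,\qquad\int_{|y|>u}|h_w|\,d\nu\lesssim e^{-cu}.\tag{A.1}$$

The tail bound holds because the real parts of $U$ stay a positive distance from the boundary of the natural parameter space.

**Lemma A.1.** *There is a real trigonometric polynomial $f$ of period one, with values in the interior of $I$, with the following property. If $z$ is uniform on $[0,1)$ and $y\mid z\sim h_{f(z)}$, then every $I$-valued rule $d$ satisfies*

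$$\mathbb E\{d(y)-f(z)\}^2\ge\rho-\delta/2.$$

*Proof.* Let $\mathcal L(\theta,d)=\int(d-\theta)^2h_\theta\,d\nu$. Clipping shows that $I$-valued rules suffice in the definition of $\rho$. These rules form a convex, weak-* compact subset of $L^\infty(\nu)$. The Bayes risk is convex and lower semicontinuous in the rule, and linear in the prior. The minimax theorem [18] therefore gives a prior on $I$ under which every rule has risk at least $\rho-\delta/4$.

Let $F:[0,1)\to I$ be the quantile function of this prior. Its Fejér means are trigonometric polynomials with values in $I$, and they converge to $F$ in $L^1$. Contract one slightly toward the midpoint of $I$. This gives $f$ with values in the interior of $I$ and $\int_0^1|f-F|$ arbitrarily small. The claim follows because $|\mathcal L(\theta,d)-\mathcal L(\theta',d)|\lesssim|\theta-\theta'|$ uniformly in $d$. □

Fix this $f$, and let $K\ge1$ bound its degree. It extends to an entire function of period one.

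### A.2 Removing the CLWE Noise

**Lemma A.2.** *There is a sampler with running time $N^{O(1)}$ whose output density $\mathsf K(z)$ satisfies, uniformly over $z\in[0,1)$ and $t\in\mathbb R$,*

$$\|\mathsf K(z)-h_{f(z)}\|_1\lesssim N^{-1},\tag{A.2}$$

$$\big\|\mathbb E_e\,\mathsf K(t+e\bmod1)-h_{f(t)}\big\|_1\lesssim e^{-cN^2},\tag{A.3}$$

*where $e$ is the noise in Definition 3.1.*

*Proof.* Draw $\xi$ with the same law as $e$, independently of everything else. Put $\theta=f(z)$ and $w=f(z+\mathrm i\xi)$. If $|\xi|>N^{-3}$, output a draw from $h_\theta$.

Otherwise $|w-\theta|\lesssim N^{-3}$, so $w\in U$. For $|y|\le N^2$,

$$g(y):=\operatorname{Re}\frac{h_w(y)}{h_\theta(y)}=\operatorname{Re}\exp\{(w-\theta)y-\psi(w)+\psi(\theta)\}=1+O(N^{-1}).$$

Draw $y\sim h_\theta$ and accept it with probability $\tfrac12g(y)1_{|y|\le N^2}$. Make at most $N^2$ attempts. If all fail, output a fresh draw from $h_\theta$.

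By (A.1), each attempt succeeds with probability $\tfrac12+O(e^{-cN^2})$. An accepted draw has density proportional to $(\operatorname{Re}h_w)1_{|y|\le N^2}$. Hence, given $\xi$ with $|\xi|\le N^{-3}$, the output density $k_{z,\xi}$ satisfies

$$\|k_{z,\xi}-\operatorname{Re}h_{f(z+\mathrm i\xi)}\|_1\lesssim e^{-cN^2}.\tag{A.4}$$

Together with $\|h_w-h_\theta\|_1\lesssim|w-\theta|$ and the Gaussian tail of $\xi$, this proves (A.2).

Now let $z=t+e\bmod1$ and $\zeta=e+\mathrm i\xi$. By periodicity, $f(z+\mathrm i\xi)=f(t+\zeta)$. The law of $\zeta$ is rotation invariant, and the event $G=\{|\zeta|\le N^{-3}\}$ has probability $1-e^{-\pi N^2}$. For each $y$, the function $\zeta\mapsto h_{f(t+\zeta)}(y)$ is holomorphic on a neighborhood of this disc. The mean value property gives

$$\mathbb E\big[h_{f(t+\zeta)}(y)\mid G\big]=h_{f(t)}(y).$$

Taking real parts and applying (A.4) proves (A.3). □

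### A.3 Absorbing the Approximation Error

Let $L=N^2$, and let $\theta_0,\dots,\theta_L$ be the points $\cos(k\pi/L)$ mapped affinely from $[-1,1]$ onto $I$. Define

$$\bar h=\frac1{L+1}\sum_{k=0}^Lh_{\theta_k}.$$

**Lemma A.3.** *Let $0<\alpha<1$, and let $\theta,\theta'\in I$ satisfy $|\theta-\theta'|\le\alpha N^{-9}$. There is a probability vector $(\pi_k)_{k=0}^L$ such that*

$$\Big\|(1-\alpha)h_\theta+\alpha\bar h-(1-\alpha)h_{\theta'}-\alpha\sum_k\pi_kh_{\theta_k}\Big\|_1\lesssim e^{-cN^2}.$$

*Proof.* Let $\ell_k$ be the Lagrange polynomials of the nodes, so that $\sum_k\ell_k\equiv1$. We use two facts about Chebyshev interpolation [22, Theorems 8.2 and 15.2].

- If a function is holomorphic and bounded by $M$ in the Bernstein ellipse of parameter $\varrho>1$, its interpolation error on the interval is at most $4M\varrho^{-L}/(\varrho-1)$.
- On the interval, $\sum_k|\ell_k|\le1+(2/\pi)\log(L+1)$.

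Choose a fixed Bernstein ellipse of $I$ inside $U$. Apply the first fact to $w\mapsto\int\phi h_w\,d\nu$ and take the supremum over $|\phi|\le1$. This gives

$$\sup_{u\in I}\|E_u\|_1\lesssim e^{-cL},\qquad E_u:=h_u-\sum_k\ell_k(u)h_{\theta_k}.\tag{A.5}$$

The second fact and Markov's inequality for polynomials give $\sup_I|\ell_k'|\lesssim L^3$.

Define

$$\pi_k=\frac1{L+1}+\frac{1-\alpha}{\alpha}\{\ell_k(\theta)-\ell_k(\theta')\}.$$

These numbers sum to one. The second term is $O(L^3N^{-9})=O(N^{-3})$, while the first is $1/(N^2+1)$, so they are nonnegative. The expression inside the norm in the lemma equals $(1-\alpha)(E_\theta-E_{\theta'})$, and (A.5) completes the proof. □

### A.4 Proof of Theorem 5.1

*Proof.* Set $c_1=1/(4200K^2)$. Algorithm 1 has the stated running time, so it remains to compare $\mathbb ES$ under the two laws. Every $o(1)$ below is uniform over the parameters allowed in the theorem. In particular, $\varepsilon\le\exp(-c_1\log^2N)=o(1)$.

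**Step 1: polynomial approximation.** Let $T$ be the degree-$D$ Taylor polynomial of $f$ at zero, and put $R=D/(40K)$. On the real line, $|f^{(D+1)}|\lesssim(2\pi K)^{D+1}$. Therefore

$$\sup_{|t|\le R}|T(t)-f(t)|\lesssim\Big(\frac{2\pi eKR}{D+1}\Big)^{D+1}\le2^{-D}.$$

Since $\sqrt N\le D\le N$ and $\varepsilon^2\ge e^{-2c_1D}$, it follows that

$$|T(t)-f(t)|\le\varepsilon^2N^{-9}\quad\text{and}\quad T(t)\in I\qquad\text{for }|t|\le R.\tag{A.6}$$

For any secret $s$, the variable $t=\langle a,s\rangle$ is centered Gaussian with variance $2N/\pi$. Hence

$$\mathbb P(|t|>R)\le2\exp\Big(-\frac{\pi D^2}{6400K^2N}\Big)\le2\varepsilon^2.\tag{A.7}$$

**Step 2: an exactly specified experiment.** Suppose that the input is planted, and call its secret $s_{j_0}$. The first $r$ columns are then generated in the same way. Thus $j_0$ is independent of the covariates, the secrets $s_1,\dots,s_r$, the $z_{ij}$ and the responses. Write $t_{ij}=\langle a_i,s_j\rangle$.

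We compare Algorithm 1 with an ideal experiment that has the same covariates and secrets. For $j\le r$, put

$$\theta'_{ij}=\begin{cases}T(t_{ij}),&|t_{ij}|\le R,\\ f(t_{ij}),&|t_{ij}|>R.\end{cases}$$

By (A.6), Lemma A.3 applies with $\alpha=\varepsilon^2$, $\theta=f(t_{ij})$ and $\theta'=\theta'_{ij}$. Call the resulting probability vector $\pi^{ij}$.

Independently over entries, set $\eta_{ij}=\theta'_{ij}$ with probability $1-\varepsilon^2$. Otherwise draw $\eta_{ij}$ from the nodes $\theta_k$ with probabilities $\pi^{ij}_k$. Set $\eta_{ij}=0$ for $j>r$. Finally, draw independent responses $Y_{ij}\sim h_{\eta_{ij}}$.

Given the covariates and secrets, the responses are independent in both experiments. By (A.3) and Lemma A.3, the two laws of each response differ by $O(e^{-cN^2})$ in total variation. The joint laws of covariates, secrets and responses therefore differ by

$$O(nr\,e^{-cN^2})=O(e^{N-cN^2})=o(1).\tag{A.8}$$

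**Step 3: membership in the model.** For $j\le r$, let the $j$-th column of $B$ contain the coefficients of the polynomial $a\mapsto T(\langle a,s_j\rangle)$. Let the other columns be zero. Then $\operatorname{rank}(B)\le r$, and $(XB)_{ij}=T(t_{ij})$ for $j\le r$.

Put $C=\eta-XB$. By (A.7), each entry in the first $r$ columns of $C$ is nonzero with probability at most $3\varepsilon^2$. Its other columns vanish, so $\mathbb EJ(C)\le3rn\varepsilon^2$. All entries of $\eta$ lie in $I$, and $J\ge rn\varepsilon$. Markov's inequality gives

$$\mathbb P\{\eta\notin\Theta_X(r,J)\}\le3\varepsilon.\tag{A.9}$$

**Step 4: the planted expectation.** In the ideal experiment, $Y$ has exactly the model distribution given $(X,\eta)$. Clipping does not increase the error and bounds each squared error by $|I|^2$. By (4) and (A.9),

$$\frac1{nr}\,\mathbb E\sum_{i\le n,\,j\le r}(\hat\eta_{ij}-\eta_{ij})^2\le\rho-\delta+o(1).$$

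We have $\mathbb E|\eta_{ij}-f(t_{ij})|=O(\varepsilon^2)$. The same bound therefore holds with $f(t_{ij})$ in place of $\eta_{ij}$.

The resulting average is a bounded function of the covariates, secrets, responses and the estimator's random choices. By (A.8), the bound also holds in Algorithm 1. There, periodicity and the Lipschitz continuity of $f$ give $\mathbb E|f(z_{ij})-f(t_{ij})|=O(N^{-4})$. Averaging over the independent index $j_0$ yields

$$\mathbb E_{\rm planted}S\le\rho-\delta+o(1).\tag{A.10}$$

**Step 5: the null expectation.** Suppose that the input is null, and fix $i$ and $j_0$. The pair $(z_i,Y_{ij_0})$ is independent of $X$, all other responses, and the estimator's random choices. Conditional on these, $\hat\eta_{ij_0}$ is an $I$-valued function of $Y_{ij_0}$ alone.

The variable $z_i$ is uniform. By (A.2), the law of $Y_{ij_0}$ given $z_i$ is within $O(N^{-1}+\varepsilon^2)$ of $h_{f(z_i)}$ in total variation. Applying Lemma A.1 and averaging over $i$ and $j_0$ gives

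$$\mathbb E_{\rm null}S\ge\rho-\delta/2-o(1).\tag{A.11}$$

By (A.10) and (A.11), Algorithm 1 has advantage at least $c_2=\delta/(4|I|^2)$ for large $N$. □

### A.5 Proof of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* Write $\ell=\log p$. For $1\le D\le N$ we have $\binom{N+D}{D}\le(2eN/D)^D$.

*Part (i).* Put $A'=6A/c_0\ge12$, and choose

$$N=\lceil A'\ell\rceil,\qquad D=\Big\lfloor\frac{\ell}{4\log A'}\Big\rfloor.$$

For large $p$, we have $\sqrt N\log N\le D\le N$ and $nm\le e^N$. Moreover,

$$2eN/D\le9eA'\log A'\le(A')^4,$$

so $\binom{N+D}{D}\le p$. Finally,

$$\frac{D^2}{N}\ge\frac{\ell}{17A'\log^2A'}.$$

Thus $\varepsilon\le p^{-\gamma}$ if the constant in $\gamma$ is small enough in terms of $c_0$ and $c_1$. This choice does not depend on $A$.

Suppose that the claimed bound fails for infinitely many $p$. Then (4) holds along an unbounded sequence of $N$. Give the corresponding values of $(p,n,m,r,J,D)$ to the test as $O(N)$ bits of advice. Theorem 5.1 yields constant advantage along this sequence, in time at most $p^{3A}\le e^{c_0N}$. This contradicts $\mathsf H(1)$.

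*Part (ii).* Fix $\delta\in(0,\rho)$ and $u$ with $1/\vartheta<u<2-\kappa$. Choose

$$N=\lceil\ell^u\rceil,\qquad D=\Big\lfloor\frac{\ell}{\log(2eN)}\Big\rfloor.$$

Then $D\le N$, $\binom{N+D}{D}\le p$ and $D^2/N=\ell^{2-u-o(1)}$. For large $p$ it follows that $D\ge\sqrt N\log N$, $nm\le e^N$ and $\varepsilon\le\exp(-\ell^\kappa)$.

The test of Theorem 5.1 runs in time $e^{O(\ell)}=e^{o(N^\vartheta)}$. As in part (i), risk below $(\rho-\delta)nr$ for infinitely many $p$ would contradict $\mathsf H(\vartheta)$. Since $\delta$ is arbitrary, the claim follows. □

*Proof of Corollary 4.3.* Take $I=[-\pi,\pi]$ and $\delta=1/4$, so that $\rho-\delta\ge1/4$ by (3). Apply Theorem 4.2(i) with

$$A=b(b+2),\qquad n=p^{b+1},\qquad J=\lceil np^{-\gamma}\rceil.$$

The running time is at most $p^A$, so the worst-case risk is at least $n/4$ for large $p$. If $\kappa<\gamma$, the assumed upper bound is $o(n)$, a contradiction. Hence $\kappa\ge\gamma\ge c'/\{b^2\log^2(2b)\}$. □

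### A.6 Proof of Proposition 4.1

*Proof.* For each $\mathcal J\subset[n]$ of size $J$, let $V_{\mathcal J}$ have orthonormal columns spanning the column space of $X$ restricted to the rows outside $\mathcal J$. It has at most $q$ columns.

If the outliers of $\eta\in\Theta_X(r,J)$ lie in $\mathcal J$, its remaining rows can be written as $V_{\mathcal J}GH^\top$. Here $G$ and $H$ have $r$ columns and entries of size $O(\sqrt{nm})$. Partition the possible entries of $G$, $H$ and the rows in $\mathcal J$ by a grid whose mesh is a small constant times $(2nm)^{-3}$. Choose one member of $\Theta_X(r,J)$ from each occupied cell. This gives a Frobenius $1$-net $\mathcal M\subset\Theta_X(r,J)$ with

$$\log|\mathcal M|\lesssim\{r(q+m)+Jm\}\log(2nm).$$

Let $\hat\eta$ maximize the likelihood $\Lambda$ over $\mathcal M$, and choose $\eta_0\in\mathcal M$ within distance one of the truth $\eta$. Define the affinity $\operatorname{Aff}(\eta')=\mathbb E\sqrt{\Lambda(\eta')/\Lambda(\eta)}$. Since $\Lambda(\hat\eta)\ge\Lambda(\eta_0)$,

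$$-2\log\operatorname{Aff}(\hat\eta)\le2\log\sum_{\eta'\in\mathcal M}\frac{\sqrt{\Lambda(\eta')/\Lambda(\eta)}}{\operatorname{Aff}(\eta')}+\log\frac{\Lambda(\eta)}{\Lambda(\eta_0)}.$$

By Jensen's inequality, the first term on the right has expectation at most $2\log|\mathcal M|$. The second has expectation at most $\tfrac12\max_I\psi''$. On the other hand, every $\eta'\in\mathcal M$ satisfies

$$-2\log\operatorname{Aff}(\eta')=\sum_{i,j}\Big\{\psi(\eta_{ij})+\psi(\eta'_{ij})-2\psi\Big(\frac{\eta_{ij}+\eta'_{ij}}2\Big)\Big\}\ge\frac{\min_I\psi''}{4}\|\eta'-\eta\|_F^2.$$

Combining these bounds proves the proposition. □

## B Limitations and Future Work

Theorem 4.2 and Corollary 4.3 are conditional on the hardness of CLWE. They concern worst-case designs and do not conflict with guarantees proved under regularity conditions.

The exponent $\gamma$ decreases as the permitted running time grows. We therefore prove a polynomial gap for each polynomial-time estimator, but not one exponent valid for all of them. The exact price of an outlier, between $p^\gamma$ and $p+\log n$, remains open.

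The lower bound in Theorem 4.2(i) requires $r\le p^\gamma$, since $J\le n$, and the stated polynomial gap assumes $m\le p^{\gamma/2}$. We make no hardness claim when the number of responses is comparable to the number of covariates.
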